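# THE NUMBER OF APPROXIMATELY DISTINCT DISTANCES AND RADII IN CONSTRAINED $k$-CENTER CLUSTERING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In this paper, we ask how many different clustering radii $n$ points can have, if radii within a factor $1+\epsilon$ count as equal. This is the size of the smallest candidate list that serves all constrained $k$-center problems on the points. A point set has $O(n)$ distance scales, and each scale holds $O(1/\epsilon)$ such radii, which gives the best previous bound of $O(n/\epsilon)$. We show that this bound is polynomially too large in $1/\epsilon$, and we determine the correct one. An $n$-point metric has $O(n\sqrt{\log(1/\epsilon)/\epsilon})$ approximately distinct distances, whatever its aspect ratio. For fixed $d$, the subsets of $n$ points in $\mathbb R^d$ have $O(n(\log(1/\epsilon)/\epsilon)^{d/(d+1)})$ approximately distinct enclosing radii. Both bounds are tight, including the logarithms. In every finite-dimensional normed space, the exponent of $1/\epsilon$ is $1-1/h$, where $h$ is the Helly number of its balls. In Euclidean space, $n/\epsilon$ is the correct order exactly when $d=\Omega(\log(1/\epsilon))$, and our lists can be built in near-linear time. We also obtain tight bounds, independent of $n$, for $k$ clusters and $z$ outliers.

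## 1 INTRODUCTION

The $k$-center problem asks for $k$ clusters whose largest radius is as small as possible. Applications often restrict the admissible clusterings (Ding & Xu, 2015), for example by imposing fairness (Bera et al., 2019; Mahabadi & Vakilian, 2020), and they may allow $z$ outliers (Charikar et al., 2001). Many algorithms for these variants follow Hochbaum & Shmoys (1986): they guess the optimal radius and then solve a covering problem. A geometric grid of guesses has about $(\log\Delta)/\epsilon$ elements, where the aspect ratio $\Delta$ can be arbitrarily large.

Several constructions avoid $\Delta$. The multi-scaling method (Anonymous, n.d.), which prompted this work, builds one list of $O(n\log(nd)/\epsilon^2)$ radii for $n$ points in $\mathbb R^d$ without looking at the constraint. For $k$-center with outliers, its data reduction step replaces $n$ by $k+z$. In fixed dimension, Driemel et al. (2012, Lemma 3.9) use well-separated pairs (Callahan & Kosaraju, 1995) to approximate all distances within a factor 2 by $O(n)$ numbers. It is folklore that $O(n)$ numbers suffice in every metric. Subdividing each scale then gives $O(n/\epsilon)$ candidates, the best bound we know of.

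Both factors of this bound look necessary. The points $4,4^2,\dots,4^n$ have $\Omega(n)$ scales, and a fine grid has $\Omega(1/\epsilon)$ different distances in one scale. But can a point set be this rich at all of its scales at once? We have not found this question in the literature. Work on nearly equal distances (Frankl & Kupavskii, 2019) studies the opposite extreme, namely sets with few approximately distinct distances.

A binary search depends only logarithmically on the answer, but other tasks pay for every candidate. If the guesses must run in parallel, the list size is the number of copies of the algorithm. It also measures the trade-off between radius and a second objective, as in bi-objective clustering (Arutyunova et al., 2024). Keeping the best solution within each listed radius gives a Pareto set that loses $1+\epsilon$ in radius and nothing in the other objective. For the worst second objective, no smaller set does so.

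### 1.1 OUR CONTRIBUTION

We show that a point set cannot be rich at all of its scales, unless centers range over a space of high dimension. Write $\Lambda=\log(1/\epsilon)$ and $K=k+z$. Table 1 compares the bounds.

| Values to be approximated | Space | List size | Ref |
|---|---|---|---|
| Distances and radii | $\mathbb R^d$ | $O(n\log(nd)/\epsilon^2)$ | Anonymous (n.d.) |
| Distances and radii | any metric | $O(n/\epsilon)$ | folklore; cf. Driemel et al. (2012) |
| Distances | any metric | $\Theta(n\sqrt{\Lambda/\epsilon})$ | Theorem 3 |
| Radii | $\mathbb R^d$, fixed $d$ | $\Theta(n(\Lambda/\epsilon)^{d/(d+1)})$ | Theorem 3 |
| Radii | fixed norm, Helly number $h$ | $n\epsilon^{-(1-1/h)}$, up to a factor $O(\Lambda)$ | Theorem 3 |
| Radii | $\mathbb R^d$, $d\ge4$, $d=\Omega(\Lambda)$ | $\Theta(n/\epsilon)$ | Theorem 5 |
| Optimum with outliers | $\mathbb R^d$ | $O(K\log(Kd)/\epsilon^2)$ | Anonymous (n.d.) |
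| All discrete constrained optima | any metric | $\Theta(K\sqrt{\Lambda/\epsilon}+(\log K)/\epsilon)$ | Theorem 4 |
| All continuous constrained optima | $\mathbb R^d$, fixed $d$ | $\Theta(K(\Lambda/\epsilon)^{d/(d+1)}+(\log K)/\epsilon)$ | Theorem 4 |

Table 1: Worst-case sizes of candidate lists, for sufficiently large $n$ and $k\ge2$. The discrete and continuous models are specified in Definition 3.

Our contributions have two parts.

- **Upper bounds.** We group the scales into windows of $\Lambda$ consecutive scales. Filling a window takes many points that are active in it, while all windows together have only $O(n)$ active points. This gives smaller lists and efficient algorithms to build them.
- **Lower bounds.** We construct small point sets that fill a constant fraction of a window. In fixed dimension, they come from a long, thin simplex in which every vertex influences the enclosing radius. Scaled copies of these sets match the upper bounds.

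Counting active points is a standard device in compressed trees and metric sketches (Har-Peled & Mendel, 2006; Indyk & Wagner, 2017). We take the use of a hierarchical tree for speed, and of $k+z$ farthest-first points as a summary, from the multi-scaling method. Lemma 5 is an instance of the probabilistic deletion method. Lemma 8 adapts the classical realization of ultrametrics as Euclidean simplices (see Fiedler, 1998).

## 2 PRELIMINARIES

Let $P$ be a set of $n\ge2$ points in a metric space with distance $\delta$. We assume $0<\epsilon\le1/2$ and write $\log$ for $\log_2$, so that $\Lambda\ge1$. The space $\mathbb R^d$ is Euclidean unless stated otherwise. Running times refer to the real RAM with logarithms and rounding, and $\tilde O$ hides powers of $\log(nd/\epsilon)$.

**Definition 1.** *Cluster Cost. A function $f$ on nonempty finite sets is a cluster cost of order $h\ge2$ if the following hold for every $S$.*

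- *(C1) $\mathrm{diam}(S)/2\le f(S)\le\mathrm{diam}(S)$.*
- *(C2) If a map $\pi$ moves each point of $S$ by at most $t$, then $|f(\pi(S))-f(S)|\le2t$.*
- *(C3) Some $T\subseteq S$ with $|T|\le h$ has $f(T)=f(S)$.*

*We write $V_f(P)=\{f(S):S\subseteq P,\ |S|\ge2\}$.*

The diameter has order 2 in every metric, and $V_{\rm diam}(P)$ is the set of pairwise distances. In a $d$-dimensional normed space, let $\mathrm{rad}(S)$ be the radius of a smallest ball containing $S$. Then $\mathrm{rad}(S)\le R$ exactly when the balls of radius $R$ around the points of $S$ have a common point. By Helly's theorem, $\mathrm{rad}$ has order $d+1$. Its least order is the *Helly number* of the balls, which is $d+1$ for $\ell_2^d$ and 2 for $\ell_\infty^d$.

**Definition 2.** *Cover. A list $\mathcal L$ is an $\epsilon$-cover of $V\subset(0,\infty)$ if every $v\in V$ has some $L\in\mathcal L$ with $v\le L\le(1+\epsilon)v$. The least size of an $\epsilon$-cover is denoted by $N_\epsilon(V)$.*

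Call a set *$\epsilon$-separated* if any two of its elements differ by a factor greater than $1+\epsilon$. For finite $V$, the number $N_\epsilon(V)$ is also the largest size of an $\epsilon$-separated subset. Indeed, no list element covers two separated values, and repeatedly listing the largest uncovered value gives a separated cover.

**Definition 3.** *Constrained $k$-center. A solution discards at most $z$ points and partitions the rest into at most $k$ clusters. In the discrete model, it also names a center in $P$ for each cluster, and its cost is the largest distance from a point to its center. In the continuous model, its cost is the largest value of $\mathrm{rad}$ on a cluster. A constraint is any nonempty family of solutions. A list is universal for $(P,k,z)$ if, for every constraint with optimal cost $L^*$, it has an element in $[L^*,(1+\epsilon)L^*]$.*

Both models include capacities and group fairness. The discrete model also includes restrictions on the centers, such as individual and proportional fairness. A constraint may allow just one solution, so a universal list must cover the cost of every solution. Positive costs lie in $V_f(P)$, where $f=\mathrm{diam}$ in the discrete model and $f=\mathrm{rad}$ in the continuous model.

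Let $\mathrm{Grid}[x,y]=\{x(1+\epsilon)^i:0\le i\le\lceil\log_{1+\epsilon}(y/x)\rceil\}$. This is an $\epsilon$-cover of $[x,y]$ of size $O(1+\log(y/x)/\epsilon)$. To *refine* a list, we add $L/(1+\epsilon)$ for each of its elements $L$. A list that covers $V$ within a factor $(1+\epsilon)^2$ becomes an $\epsilon$-cover when refined.

The *farthest-first order* $p_1,\dots,p_n$ (Gonzalez, 1985) starts at any point and repeatedly takes a point farthest from those already taken. Let $r_1=\infty$ and $r_i=\delta(p_i,\{p_1,\dots,p_{i-1}\})$. The $r_i$ are nonincreasing, and $\delta(p_i,p_j)\ge\min\{r_i,r_j\}$ for $i\ne j$. Every point is within $r_{i+1}$ of the first $i$ points.

Finally, let $B_h(m)=\sum_{j=2}^h\binom mj$ and
$$\Phi_h=\begin{cases}\frac1h(\Lambda/\epsilon)^{1-1/h}&\text{if }h\le\Lambda,\\ 1/\epsilon&\text{if }h>\Lambda.\end{cases}$$
We always have $1\le\Phi_h\le1/\epsilon$. For fixed $h$, we have $\Phi_h=\Theta((\Lambda/\epsilon)^{1-1/h})$.

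## 3 SMALL CANDIDATE LISTS FOR CONSTRAINED $k$-CENTER

In this section, we first cover all of $V_f(P)$ and then restrict attention to solutions with $k$ clusters and $z$ outliers. All hidden constants in this section are absolute. The proofs are in Appendix A.

### 3.1 THE WINDOW TECHNIQUE

We split the positive reals into windows $[a,a/\epsilon)$. For values in one window, distances far below $\epsilon a$ are negligible, and isolated points are irrelevant. After removing both, we are left with a set of *active* points. Algorithm 1 then lists either the costs of all small active subsets or a full grid, whichever is shorter up to a constant factor.

---

**Algorithm 1** Windows$(P,f,h,\epsilon)$

**Output:** An $\epsilon$-cover $\mathcal L$ of $V_f(P)$.

1. Compute the farthest-first order of $P$, and set $\mathcal L=\emptyset$.
2. For $j\in\mathbb Z$, define $a_j=\epsilon^{-j}$ and $U_j=\{p_i:r_i>\epsilon a_j/8\}$. Let $A_j$ consist of the points of $U_j$ that are within $3a_j/\epsilon$ of another point of $U_j$.
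3. For each $j$ with $A_j\neq\emptyset$:
   - if $B_h(|A_j|)\le\Lambda/\epsilon$, add $f(T)/(1-\epsilon/4)$ to $\mathcal L$ for every $T\subseteq A_j$ with $2\le|T|\le h$;
   - otherwise, add $\mathrm{Grid}[a_j,a_j/\epsilon]$ to $\mathcal L$.
4. Return $\mathcal L$.

---

The first lemma justifies rounding to $U_j$, and the second bounds the number of active points.

**Lemma 1.** *Let $v=f(S)>0$, and let $\pi$ move each point of $S$ by at most $\epsilon v/8$. Then $\pi(S)$ has a subset $T$ with $2\le|T|\le h$, $\mathrm{diam}(T)\le3v$, and $v\le f(T)/(1-\epsilon/4)\le(1+\epsilon)v$.*

**Lemma 2.** *We have $\sum_j|A_j|\le16n$. The nonempty sets $A_j$ can be found with $O(n^2)$ distance computations and other operations.*

The list size per active point is largest when the two options in step 3 break even. This is where $\Phi_h$ comes from.

**Lemma 3.** *For every integer $m\ge1$, we have $\min\{B_h(m),\Lambda/\epsilon\}=O(m\Phi_h)$.*

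To avoid quadratic time in $\mathbb R^d$, we first split the instance using the tree on which multi-scaling is based.

**Lemma 4.** (Har-Peled, 2011, Chapter 11) *For $P\subset\mathbb R^d$, one can build in time $O(dn\log^2n)$ a rooted tree with $O(n)$ nodes and leaf set $P$, with the following labels. The labels $s(\cdot)$ vanish at the leaves, do not decrease toward the root, and satisfy $\delta(p,q)\le s(\mathrm{lca}(p,q))\le nd\cdot\delta(p,q)$.*

Combining these lemmas gives our general upper bound.

**Theorem 1.** *For every cluster cost $f$ of order $h$, we have $N_\epsilon(V_f(P))=O(n\Phi_h)$. In $\mathbb R^d$, a cover of this size can be built in time $\tilde O(nd/\epsilon)$, both for $\mathrm{diam}$ with $h=2$ and for $\mathrm{rad}$ with $h=d+1$.*

### 3.2 DATA REDUCTION FOR ARBITRARY CONSTRAINTS

Assume $n>K\ge2$, and let $r=r_{K+1}$. Every solution costs at least $r/2$. Costs above $8r/\epsilon$ are determined accurately by the first $K$ points. A full grid between these two values would take $\Theta(\Lambda/\epsilon)$ elements, which is too many for small $K$. Algorithm 2 avoids this by using the fact that each cost is within $2r$ of a value of $f$ on the summary.

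---

**Algorithm 2** Reduced-Windows$(P,K,f,h,\epsilon)$

**Output:** A universal list.

1. Compute $U=\{p_1,\dots,p_K\}$ and $r=r_{K+1}$, and let $m=B_h(K)$.
2. Run Algorithm 1 on $U$, divide its output by $1-\epsilon/4$, and refine it to obtain $\mathcal L_1$.
3. Let $\mathcal L_2=\mathrm{Grid}[r/2,\ 8r\min\{m,1/\epsilon\}]$.
4. If $m<1/\epsilon$, let $\mathcal L_3$ be the union of $\mathrm{Grid}[u-2r,u+2r]$ over all $u\in V_f(U)$ with $u\ge6rm$. Otherwise let $\mathcal L_3=\emptyset$.
5. Return $\{0\}\cup\mathcal L_1\cup\mathcal L_2\cup\mathcal L_3$.

---

**Theorem 2.** *Let $K=k+z\ge2$. Let $h=2$ in the discrete model, and let $h$ be an order of $\mathrm{rad}$ in the continuous model. Every instance has a universal list of size*
$$O\Big(K\Phi_h+\frac h\epsilon\log\Big(1+\frac Kh\Big)\Big).$$
*In $\mathbb R^d$, it can be built in time $O(ndK)+\tilde O(Kd/\epsilon)$.*

## 4 MATCHING LOWER BOUNDS

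### 4.1 FIXED DIMENSION

To match Lemma 3, we need $O(m)$ points with $\Omega(m^h)$ separated radii, spread over $\Omega(\log m)$ scales. We take $h$ movable points and give each of them $m$ random positions. It suffices that one of the points has a strong influence on the radius and that the others have a weak one. We say that $F$ *has rate $\sigma$* in a coordinate if increasing that coordinate by $t$ always increases $F$ by at least $\sigma t$.

**Lemma 5.** *Let $m\ge1$ be an integer. Let $F:[0,1]^h\to\mathbb R$ be continuous, with rate $\sigma>0$ in its last coordinate and rate $\sigma/m$ in the others. There are sets $Y_1,\dots,Y_h\subset[0,1]$ of size at most $m$ such that $F$ takes at least $m^h/2$ values on $Y_1\times\dots\times Y_h$ whose pairwise differences exceed $\sigma/(8m^h)$.*

By convexity, a point influences the radius whenever its deletion lowers the radius.

**Lemma 6.** *Let $x_1,\dots,x_h$ be points of a finite-dimensional normed space, with enclosing radius $R$, and let $2\le q\le h$. Suppose that deleting any one of $x_1,\dots,x_q$ lowers the radius by at least $\mu>0$, and let $w\ge\mathrm{diam}\{x_1,\dots,x_q\}$. For each $i\le q$, fix another index $i'\le q$ and put $\xi_i=\frac\mu{4w}(x_i-x_{i'})$. Then*
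$$G(y)=\mathrm{rad}\{x_1+y_1\xi_1,\dots,x_q+y_q\xi_q,\ x_{q+1},\dots,x_h\}$$
*has rate $\mu^2/(8w)$ in every coordinate on $[0,1]^q$.*

In Euclidean space, we place an apex at height $a$ above a regular simplex. Deleting a base vertex then lowers the radius by $\Omega(1/a)$. This decay is slow enough for the apex to range over $\Omega(\log m)$ scales.

**Lemma 7.** *Fix $d\ge1$ and let $h=d+1$. For every sufficiently large integer $m$, there is a set of at most $hm$ points in $\mathbb R^d$ whose subsets have at least $m^h/2$ positive radii with natural logarithms pairwise more than $(\ln m)/(64m^h)$ apart.*

Taking scaled copies of these sets gives our main results.

**Theorem 3.** *The following hold for all $n\ge2$ and $0<\epsilon\le1/2$.*

*(a) The maximum of $N_\epsilon(V_{\rm diam}(P))$ over all $n$-point metrics is $\Theta(\min\{n^2,\ n\sqrt{\Lambda/\epsilon}\})$. This order is attained on the line.*

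*(b) For fixed $d$, the maximum of $N_\epsilon(V_{\rm rad}(P))$ over all $n$-point sets in $\mathbb R^d$ is $\Theta(\min\{n^{d+1},\ n(\Lambda/\epsilon)^{d/(d+1)}\})$.*

*(c) In a fixed finite-dimensional normed space with Helly number $h\ge 2$, the same maximum is $\Omega(\min\{n^h,\ n\epsilon^{-(1-1/h)}\})$ and $O(\min\{n^h,\ n(\Lambda/\epsilon)^{1-1/h}\})$.*

**Theorem 4.** *Let $k\ge2$, $z\ge0$ and $K=k+z$, and fix $d$. In the continuous model in $\mathbb R^d$, the worst-case size of a smallest universal list is*
$$\Theta\Big(K\,(\Lambda/\epsilon)^{d/(d+1)}+\frac{\log K}\epsilon\Big).$$
*In the discrete model over all metrics, it is $\Theta(K\sqrt{\Lambda/\epsilon}+(\log K)/\epsilon)$.*

### 4.2 GROWING DIMENSION

The constants in the preceding lower bounds depend on $d$. To find the dimension at which the saving over $n/\epsilon$ disappears, we use a second construction. It adds points in levels, and each new point is equidistant from all points of earlier levels. Choosing one point per level then specifies a radius digit by digit.

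**Lemma 8.** *For every integer $g\ge1$, there is a set $P\subset\mathbb R^{4g}$ of $O(g\epsilon^{-1/g})$ points with $N_\epsilon(V_{\rm rad}(P))\ge g/(6\epsilon)$. The hidden constant is absolute.*

**Theorem 5.** *There are absolute constants $c,C>0$ with the following property. For $d\ge4$ and $n$ sufficiently large in terms of $d$ and $\epsilon$, the maximum of $N_\epsilon(V_{\rm rad}(P))$ over $n$-point sets in $\mathbb R^d$ lies between*
$$c\,n\,\epsilon^{-1+1/\lfloor d/4\rfloor}\qquad\text{and}\qquad C\,n\,\epsilon^{-1+1/(2d+2)}.$$
*In particular, it is $\Theta(n/\epsilon)$ if and only if $d=\Omega(\log(1/\epsilon))$.*

## 5 CONCLUSIONS AND DISCUSSIONS

We have determined, up to constant factors, the number of approximately distinct distances in a metric and of approximately distinct radii in fixed Euclidean dimension. These counts give the optimal sizes of candidate lists that are chosen before the constraint is known.

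Three questions remain open. For general norms, we determine the power of $1/\epsilon$ but not the power of $\log(1/\epsilon)$. For unbounded $d=o(\log(1/\epsilon))$, our upper and lower bounds differ by more than a constant factor. Finally, our continuous model constrains only the partition, so it does not treat restrictions on the positions of centers chosen outside $P$.

## REFERENCES

Anonymous. Removing aspect ratio in the running time for constrained $k$-center clustering. Manuscript, n.d.

A. Arutyunova, J. Eube, H. Röglin, M. Schmidt, S. Sturm, and J. Wargalla. Approximately Pareto-optimal solutions for bi-objective $k$-clustering. *NeurIPS*, 2024.

S. Bera, D. Chakrabarty, N. Flores, and M. Negahbani. Fair algorithms for clustering. *NeurIPS*, 2019.

P. Callahan and S. R. Kosaraju. A decomposition of multidimensional point sets with applications to $k$-nearest-neighbors and $n$-body potential fields. *Journal of the ACM*, 1995.

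M. Charikar, S. Khuller, D. Mount, and G. Narasimhan. Algorithms for facility location problems with outliers. *SODA*, 2001.

H. Ding and J. Xu. A unified framework for clustering constrained data without locality property. *SODA*, 2015.

A. Driemel, S. Har-Peled, and C. Wenk. Approximating the Fréchet distance for realistic curves in near linear time. *Discrete & Computational Geometry*, 2012. arXiv:1003.0460.

M. Fiedler. Ultrametric sets in Euclidean point spaces. *Electronic Journal of Linear Algebra*, 1998.

N. Frankl and A. Kupavskii. Nearly $k$-distance sets. arXiv:1906.02574, 2019.

T. Gonzalez. Clustering to minimize the maximum intercluster distance. *Theoretical Computer Science*, 1985.

S. Har-Peled. *Geometric Approximation Algorithms*. AMS, 2011.

S. Har-Peled and M. Mendel. Fast construction of nets in low-dimensional metrics and their applications. *SIAM Journal on Computing*, 2006.

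D. Hochbaum and D. Shmoys. A unified approach to approximation algorithms for bottleneck problems. *Journal of the ACM*, 1986.

P. Indyk and T. Wagner. Near-optimal (Euclidean) metric compression. *SODA*, 2017.

S. Mahabadi and A. Vakilian. Individual fairness for $k$-clustering. *ICML*, 2020.

# A APPENDIX: MISSING PROOFS

## A.1 MISSING PROOFS FOR THE WINDOW TECHNIQUE

*Proof of Lemma 1.* By (C3), choose $T\subseteq\pi(S)$ with $|T|\le h$ and $f(T)=f(\pi(S))$. By (C2), $|f(T)-v|\le\epsilon v/4$. In particular $f(T)>0$, so (C1) gives $|T|\ge2$ and $\mathrm{diam}(T)\le2f(T)\le3v$. The last claim follows from $(1+\epsilon/4)/(1-\epsilon/4)\le1+\epsilon$. $\square$

*Proof of Lemma 2.* Fix $j$ and put $b=3a_j/\epsilon$. Call $p_i\in U_j$ *late* if $r_i\le2b$, and let $n_j$ be the number of late points. The other points of $U_j$ are pairwise more than $2b$ apart. Hence every point of $A_j$ that is not late has a late point within distance $b$, and no two of them share such a point. It follows that $|A_j|\le2n_j$.

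The point $p_1$ is never late. For $i\ge2$, the point $p_i$ is late in window $j$ exactly when $a_j\in[\epsilon r_i/6,\ 8r_i/\epsilon)$. The endpoints of this interval have ratio $48/\epsilon^2\le\epsilon^{-8}$, so this happens for at most 8 values of $j$. Thus $\sum_jn_j\le8n$.

These values of $j$ can be read off from $r_i$. Every pair in $U_j$ at distance at most $b$ contains a late point, so $A_j$ can be found with $O(nn_j)$ operations. Summing over $j$ and adding the cost of the farthest-first order gives $O(n^2)$. $\square$

*Proof of Lemma 3.* Put $M=\Lambda/\epsilon$. First suppose $h>\Lambda$. If $m\ge\Lambda$, then $M\le m/\epsilon$. Otherwise $B_h(m)\le2^m\le1/\epsilon$.

Now suppose $h\le\Lambda$. If $m\ge hM^{1/h}/4$, then $M\le4m\Phi_h$. Otherwise put $x=2M^{-1/h}$, so that $xm<h/2$. We have $x\le1$ because $M\ge2^\Lambda\ge2^h$. Counting a subset by one of its elements and the remainder gives
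$$B_h(m)\le m\sum_{j\le h-1}\binom mj\le m\,x^{-(h-1)}(1+x)^m\le2m\,M^{1-1/h}\Big(\frac{\sqrt e}2\Big)^h.$$
This is $O(m\Phi_h)$, since $(\sqrt e/2)^h=O(1/h)$. $\square$

*Proof of Theorem 1.* **Size and correctness.** By Lemmas 2 and 3, Algorithm 1 outputs $O(\sum_j|A_j|\Phi_h)=O(n\Phi_h)$ values. Let $v=f(S)\in[a_j,a_j/\epsilon)$. Mapping each point to its nearest point of $U_j$ moves it by at most $\epsilon a_j/8\le\epsilon v/8$. The set $T$ of Lemma 1 has at least two points and diameter at most $3a_j/\epsilon$, so $T\subseteq A_j$. Therefore window $j$ is processed, and either option in step 3 covers $v$.

**Evaluating $f$ in $\mathbb R^d$.** An enumerated set $T$ satisfies $2^{|T|}-|T|-1\le\Lambda/\epsilon$, so $|T|=O(\Lambda)$. For $f=\mathrm{diam}$, an evaluation takes time $O(d)$. For $f=\mathrm{rad}$, the enclosing radius of a set is the circumradius of an affinely independent subset, taken within that subset's affine hull. We may therefore list the circumradii of the affinely independent sets $T$ instead. This retains every required value and obeys the same size bound. Each circumradius is found from a linear system in time $O(d\Lambda^2)$. Thus Algorithm 1 takes time $O(dm^2+md\Lambda^2/\epsilon)$ on $m$ points.

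**Near-linear time.** Build the tree of Lemma 4, and choose a representative leaf in the subtree of each node. Put $W=nd/\epsilon\ge4$, and consider the coarse windows $[a,aW)$ with $a=W^j$. Let $A'_j$ consist of the representatives of the non-root nodes $x$ with
$$s(x)\le\epsilon a/8<s(\mathrm{parent}(x))\le3nd\,aW.$$
For a given $x$, this confines $a$ to a half-open interval whose endpoints have ratio at most $24W^2\le W^5$. Hence $\sum_j|A'_j|=O(n)$, and the nonempty sets can be formed in time $O(n\log n)$.

If $|A'_j|\ge(\log W)/\epsilon$, output $\mathrm{Grid}[a,aW]$, which has $O(|A'_j|)$ elements. Otherwise run Algorithm 1 on $A'_j$, divide its output by $1-\epsilon/4$, and refine it. The total size is $O(n\Phi_h)$. The quadratic terms in the running time sum to $O(nd(\log W)/\epsilon)$, so the total time is $\tilde O(nd/\epsilon)$.

To check correctness, let $v=f(S)\in[a,aW)$. The maximal subtrees with label at most $\epsilon a/8$ partition $P$. Map each point to the representative of its subtree, and take $T$ from Lemma 1. Any two points of $T$ lie in different subtrees, and their lowest common ancestor has label at most $nd\cdot3v$. Therefore $T\subseteq A'_j$. In the first case, the grid covers $v$. In the second case, the rescaled list has an element in $[v,(1+\epsilon)^2v]$, and its refinement covers $v$. $\square$

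## A.2 MISSING PROOFS FOR DATA REDUCTION

*Proof of Theorem 2.* If $n\le K$, use Theorem 1 and add 0. Otherwise run Algorithm 2, and let $v$ be the cost of any solution. At least $k+1$ of the points $p_1,\dots,p_{K+1}$ are not discarded, so two of them share a cluster. They are at least $r$ apart, which gives $v\ge r/2$.

Write $v=f(S)$, and let $\pi$ map each point to its nearest point of $U$. This moves each point by at most $r$. There are three cases.

1. If $v\ge8r/\epsilon$, then Lemma 1 applies. The list in step 2 has an element in $[v,(1+\epsilon)^2v]$ before refinement, so $\mathcal L_1$ covers $v$.
2. If $v\le8r\min\{m,1/\epsilon\}$, then $\mathcal L_2$ covers $v$.
3. Otherwise $m<1/\epsilon$ and $v>8rm$. By (C2), $u=f(\pi(S))$ is within $2r$ of $v$. Thus $u\ge6rm$, and $\mathcal L_3$ covers $v$.

We have $|\mathcal L_1|=O(K\Phi_h)$ and $|\mathcal L_2|=O((1+\log m)/\epsilon)$. Since $m\le2^K$, and $m\le(eK/h)^h$ when $K\ge h$, we get $1+\log m=O(h\log(1+K/h))$. By (C3), step 4 uses at most $m$ grids. The endpoints of each have ratio $1+4r/(u-2r)\le1+1/m$. Hence $|\mathcal L_3|=O(m+1/\epsilon)=O(1/\epsilon)$ whenever $\mathcal L_3$ is nonempty.

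In $\mathbb R^d$, step 1 takes time $O(ndK)$. The other steps take time $O(dK^2)+\tilde O(Kd/\epsilon)$. For $f=\mathrm{rad}$, we use circumradii as in the proof of Theorem 1, which in step 4 gives a superset of $V_f(U)$ with at most $m$ elements. $\square$

## A.3 MISSING PROOFS FOR FIXED DIMENSION

*Proof of Lemma 5.* Draw independent uniform variables $y_{i,t}\in[0,1]$ for $1\le i\le h$ and $1\le t\le m$. For $I\in\{1,\dots,m\}^h$, let $F_I=F(y_{1,I_1},\dots,y_{h,I_h})$. Put $\eta=\sigma/(8m^h)$, and say that $I\neq J$ *collide* if $|F_I-F_J|\le\eta$.

Suppose $I_i\ne J_i$, and condition on all variables except $y_{i,I_i}$. This fixes $F_J$. By the rate assumptions, a collision has probability at most $2\eta/\sigma$ if $i=h$, and at most $2\eta m/\sigma$ otherwise. Only $m^{h-1}$ tuples agree with $I$ in the last coordinate. The probability that $I$ collides with some tuple is therefore at most
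$$m^h\cdot\frac{2\eta}\sigma+m^{h-1}\cdot\frac{2\eta m}\sigma=\frac12.$$
So in some outcome at least $m^h/2$ tuples have no collision. Take $Y_i=\{y_{i,1},\dots,y_{i,m}\}$. $\square$

*Proof of Lemma 6.* The enclosing radius is a convex function of the tuple of points: a convex combination of two tuples is enclosed by the ball with the corresponding combination of centers and radii. Also, moving each point by at most $t$ changes the radius by at most $t$.

Fix all coordinates except $y_i$, and let $y_i$ range over $\mathbb R$. Then $G$ is convex in $y_i$. Since $\|\xi_j\|\le\mu/4$ for all $j$, we have $G\ge R-\mu/4$ at $y_i=0$. At $y_i=-4w/\mu$, the $i$-th point is located at $x_{i'}$. Undoing the other displacements then gives the original set without $x_i$, so $G\le R-\mu+\mu/4$ there. The slope between these two values of $y_i$ is at least $(\mu/2)/(4w/\mu)=\mu^2/(8w)$. By convexity, every slope on $[0,1]$ is at least as large. $\square$

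We will use a standard Euclidean fact. Call a finite set *centered* if it lies on a sphere whose center belongs to its convex hull. That sphere then bounds the smallest enclosing ball of the set.

*Proof of Lemma 7.* Put $A=m^{1/4}$ and $\sigma=\frac12\ln A=\frac18\ln m$. For $y\in[0,1]^h$, let $a=8A^{y_h}\in[8,8A]$. We define $h$ points, the $i$-th depending only on $y_i$, and let $F(y)$ be the natural logarithm of their enclosing radius. We show that $F$ has rate $\sigma$ in $y_h$ and rate $c_dA^{-3}$ in the other coordinates, for some constant $c_d>0$. For large $m$ we have $c_dm^{-3/4}\ge\sigma/m$, so Lemma 5 then proves the claim.

For $d=1$, take the points $-y_1$ and $a$. Then $F=\ln((a+y_1)/2)$ has rate $1/(9A)$ in $y_1$ and rate $\frac89\ln A$ in $y_2$, as required.

Now let $d\ge2$ and $\beta=1/(d-1)$. Fix a unit vector $\mathbf e$. Let $u_1,\dots,u_d\in\mathbf e^\perp$ be the vertices of a regular simplex, so that $\|u_i\|=1$, $\sum_iu_i=0$, and $\langle u_i,u_j\rangle=-\beta$ for $i\neq j$. The set $\{u_1,\dots,u_d,a\mathbf e\}$ is centered, with center $\frac{a^2-1}{2a}\mathbf e$ and radius $R=\frac{a^2+1}{2a}$.

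**Deleting a base vertex.** Delete $u_i$, and put $b=-\beta u_i$ and $H=\|a\mathbf e-b\|=\sqrt{a^2+\beta^2}$. For $j\ne i$, the vector $u_j-b$ is orthogonal to $a\mathbf e-b$ and has squared length $1-\beta^2$. Let $R'=(a^2+1)/(2H)$, and consider the point at distance $R'$ from $a\mathbf e$ in the direction of $b$. Its squared distance to $u_j$ is $(H-R')^2+1-\beta^2=R'^2$. So the deletion lowers the radius by at least
$$R-R'=R\big(1-(1+\beta^2/a^2)^{-1/2}\big)\ge\frac a2\cdot\frac{\beta^2}{4a^2}\ge\frac{\beta^2}{64A}=:\mu.$$
Here we used $1-(1+x)^{-1/2}\ge x/4$ for $x\in[0,1]$.

**Rates in the base coordinates.** Apply Lemma 6 with $q=d$, $w=2$ and this $\mu$. The vectors $\xi_i$ do not depend on $a$. Our $h$ points are $u_i+y_i\xi_i$ for $i\le d$, together with $a\mathbf e$. The base points stay in $\mathbf e^\perp$ and have norm at most 2, so the enclosing radius is at most $8A$. Hence $F$ has rate $(\mu^2/16)/(8A)=2^{-19}\beta^4A^{-3}$ in each of $y_1,\dots,y_d$.

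**Rate in the apex coordinate.** Fix the base points, and let $\psi(t)$ be the enclosing radius when the apex is at $t\mathbf e$. The function $\psi$ is convex, $\psi(0)\le2$, and $\psi(a)\ge a/2\ge4$. For $a'>a$, it follows that
$$\psi(a')\ge\psi(a)+\Big(\frac{a'}a-1\Big)\big(\psi(a)-\psi(0)\big)\ge\psi(a)\,\frac{1+a'/a}2\ge\psi(a)\sqrt{a'/a}.$$
Thus $F$ has rate $\frac12\ln A=\sigma$ in $y_h$. $\square$

*Proof of Theorem 3.* The upper bounds follow from Theorem 1 and from $|V_f(P)|\le n^h$, which holds by (C3).

The lower bounds use the following *copying argument*. Suppose a set of at most $b\le n$ points has $t$ radii that are $\epsilon$-separated. Take the union of $\lfloor n/b\rfloor$ copies, scaled by factors growing so quickly that radii from different copies are also separated. After adding arbitrary points, we obtain an $n$-point set with at least $nt/(2b)$ separated radii. We also note that the points $4,4^2,\dots,4^n$ on a line always give $n-1$ separated radii.

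(b) Let $h=d+1$ and $m_1=\lfloor(\Lambda/(128h\epsilon))^{1/h}\rfloor$, and put $m=\min\{m_1,\lfloor n/h\rfloor\}$. The claimed bound is $O(n(m+1)^{h-1})$. If $m$ is bounded in terms of $d$, the example with $n-1$ radii therefore suffices. Otherwise $m$ is large and $\epsilon$ is small, so we may assume that Lemma 7 applies and that $\ln m_1\ge\Lambda/(2h)$. Since $(\ln x)/x^h$ decreases for $x\ge2$,
$$\frac{\ln m}{64m^h}\ge\frac{\ln m_1}{64m_1^h}\ge\epsilon\ge\ln(1+\epsilon).$$
The radii of Lemma 7 are thus $\epsilon$-separated. Copying gives at least $nm^{h-1}/(4h)$ of them.

(a) On the line, $\mathrm{rad}=\mathrm{diam}/2$. So the lower bound is the case $d=1$ of (b).

(c) Since $h$ is the least order of $\mathrm{rad}$, some $h$-point set has a larger radius than each of its proper subsets. Apply Lemma 6 to it with $q=h$. The function $G$ is positive and bounded on $[0,1]^h$, so $\ln G$ has a constant rate $\sigma_0>0$ in every coordinate. Put $m=\min\{\lfloor(\sigma_0/(8\epsilon))^{1/h}\rfloor,\lfloor n/h\rfloor\}$. If $m\ge1$, Lemma 5 and copying give at least $nm^{h-1}/(4h)$ separated radii. If $m=0$, the example with $n-1$ radii suffices. $\square$

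*Proof of Theorem 4.* Let $h=d+1$ in the continuous model and $h=2$ in the discrete model. The upper bounds follow from Theorem 2. We give two instances for the lower bound.

The first instance is the $K$-point set of Theorem 3. Any subset $S$ with $|S|\ge2$ can be made a cluster, with the other points kept as singletons or discarded. In the discrete model, we take $S$ to be a pair and center it at one of its points. So every value in $V_f(P)$ is the cost of a solution. A universal list therefore has size $\Omega(\min\{K^h,K(\Lambda/\epsilon)^{1-1/h}\})$.

The second instance is $P=E\cup\{2,3,\dots,K\}$ on a line, where $E=\{i\epsilon:0\le i\le\lfloor1/\epsilon\rfloor\}$. For $x\in E$ and $2\le j\le K$, form the clusters $\{x,j\}$ and $E\setminus\{x\}$. The remaining $K-2$ points become $k-2$ singletons and $z$ outliers. With centers inside the clusters, the discrete cost is $j-x$. The continuous cost is $(j-x)/2$, and this common factor does not affect cover sizes.

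For every $y\in[1,K]$, some value $j-x$ lies in $[y,y+\epsilon]$. An $\epsilon$-cover of these values must therefore meet $[y,(1+\epsilon)^2y]$. One list element does so for a range of $\ln y$ of length at most $2\epsilon$. So at least $(\ln K)/(2\epsilon)$ elements are needed.

Finally, put $t=(\Lambda/\epsilon)^{1/h}$. If $K\ge t$, the two instances give the two terms of the theorem. If $K<t$, then
$$K(\Lambda/\epsilon)^{1-1/h}=\frac Kt\cdot\frac\Lambda\epsilon\le\frac{hK}\epsilon\cdot\frac{\log t}t\le\frac{2h\log K}\epsilon,$$
because $(\log t)/t\le2(\log K)/K$ for $t\ge K\ge2$. In this case the second instance gives both terms. $\square$

## A.4 MISSING PROOFS FOR GROWING DIMENSION

*Proof of Lemma 8.* Let $Q=16\lceil\epsilon^{-1/g}\rceil$ and $\mathcal T=\{1+j/(2Q):0\le j\le6Q\}\subset[1,4]$.

**The point set.** We build sets $P_i\subset\mathbb R^{2i}$, each lying on a sphere of squared radius at most $4Q^i$. The set $P_0$ is one point, on a sphere of radius 0.

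Given $P_{i-1}$, move the center of its sphere to the origin, and let $\omega\le Q^i/4$ be its squared radius. Add an orthogonal plane, and choose a point $o$ in that plane with $\|o\|^2=4Q^i-\omega$. The sphere with center $o$ and squared radius $4Q^i$ contains $P_{i-1}$. It meets the new plane in a circle on which the norm takes every value between $2Q^{i/2}-\|o\|$ and $2Q^{i/2}+\|o\|$.

Since $\|o\|\ge\frac32Q^{i/2}$, every squared norm in $[Q^i/4,\,4Q^i]$ occurs on this circle. For each $\tau\in\mathcal T$, add a point of the circle with squared norm $\tau Q^i-\omega$. These are the points of *level $i$*. The point with parameter $\tau$ has squared distance $\tau Q^i$ from every point of $P_{i-1}$. The final set $P=P_{2g}$ has $1+2g(6Q+1)=O(g\epsilon^{-1/g})$ points.

**A recursion for the radii.** Let $S$ be centered, with center $c$ and squared radius $\rho$. Suppose $p$ has squared distance $t>0$ from every point of $S$, where $t\ge2\rho$. Both $p$ and $c$ are equidistant from the points of $S$, so $p-c$ is orthogonal to the affine hull of $S$. Its length is $H=\sqrt{t-\rho}$. The point at distance $t/(2H)$ from $p$ in the direction of $c$ is equidistant from all of $S\cup\{p\}$. It lies on the segment from $p$ to $c$, because $t\ge2\rho$. Hence $S\cup\{p\}$ is centered, with squared radius
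$$\frac{t^2}{4(t-\rho)}\le\frac t2.$$

Start with $P_0$, and add one point from each of the levels $1,\dots,i$, with parameters $\tau_1,\dots,\tau_i$. The values $t=\tau_jQ^j$ increase with $j$, so the condition $t\ge2\rho$ holds at every step. The resulting set has squared radius $y_iQ^i$, where
$$y_0=0,\qquad y_j=\varphi_{\tau_j}(y_{j-1}),\qquad\varphi_\tau(y)=\frac{\tau^2}{4(\tau-y/Q)}.$$

**The radii are dense.** For $y\in[0,1]$ and $\tau\in[1,4]$, differentiation gives
$$\frac1{4Q}\le\frac{\partial\varphi}{\partial y}\le\frac1Q,\qquad0\le\frac{\partial\varphi}{\partial\tau}\le\frac14.$$
Let $I=[1/2,1]$. Each interval $\varphi_\tau(I)$ has length at least $1/(8Q)$. Passing to the next parameter in $\mathcal T$ moves its left endpoint to the right by at most $1/(8Q)$, so consecutive intervals meet. Moreover, $\varphi_1(1/2)<1/2$ and $\varphi_4(1)>1$. Hence the intervals $\varphi_\tau(I)$ with $\tau\in\mathcal T$ cover $I$.

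Taking preimages repeatedly, we can write any $y\in I$ as $\varphi_{\tau_i}\circ\dots\circ\varphi_{\tau_1}(y')$, with $y'$ and all intermediate values in $I$. Now apply the same maps starting from 0. By monotonicity, the new values stay between 0 and the old ones. The difference shrinks by a factor of at least $Q$ in each step, so $y-Q^{-i}\le y_i\le y$.

For $g<i\le2g$, we have $Q^{-i}\le\epsilon/16$. Thus for every $x\in[\sqrt{Q^i/2},\sqrt{Q^i}]$, some subset of $P$ has radius in $[x/(1+\epsilon),x]$. Any $\epsilon$-cover must then have an element within a factor $1+\epsilon$ of $x$. In the variable $\ln x$, these $g$ intervals are disjoint and each has length $(\ln2)/2$. One list element accounts for length at most $2\epsilon$. The cover therefore has at least $g(\ln2)/(4\epsilon)\ge g/(6\epsilon)$ elements. $\square$

*Proof of Theorem 5.* Apply Lemma 8 with $g=\lfloor d/4\rfloor$. Its point set has at least $g/(6\epsilon)$ radii that are $\epsilon$-separated, so the copying argument gives $\Omega(n\epsilon^{-1+1/g})$ of them.

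For the upper bound, let $h=d+1$ and $y=\Lambda/h$, so that $\epsilon^{1/(2h)}=2^{-y/2}$. If $h\le\Lambda$, then $\Phi_h\le y2^{-y}/\epsilon=O(2^{-y/2}/\epsilon)$. If $h>\Lambda$, then $y<1$ and $\Phi_h=1/\epsilon=O(2^{-y/2}/\epsilon)$. Theorem 1 now gives the stated bound. Finally, each of the factors $\epsilon^{1/\lfloor d/4\rfloor}$ and $\epsilon^{1/(2d+2)}$ is bounded away from zero exactly when $d=\Omega(\Lambda)$. $\square$
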